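# Braess's Paradox for Continuous Traffic Equilibria in the Plane

Claude

*Autonomous unpublished manuscript*

SUMMARY. — We study Braess's paradox for continuous traffic crossing a simply connected plane Lipschitz region with one entrance and one exit. The travel time is a free-flow term plus a congestion term of degree $m\ge1$. We prove that the infimum of the equilibrium times obtainable by closing parts of the region equals the least possible time of the slowest streamline. For a homogeneous isotropic cost, the paradox occurs at all large demands if and only if the region is outside an explicit list: rectangles, annular sectors and, when $m=1$, three further families. In long and wide corridors of irrational direction in a periodic medium, closures asymptotically attain the system optimum.

## INTRODUCTION

In [1], M. De Luca studies how the optimal flow of a continuous one-way traffic model depends on costs and demands. He suggests that this analysis should help to treat, in the continuous case, paradoxes like that of Braess [2], in which closing a road shortens every journey. Continuous models go back to Beckmann [3] and Dafermos [4]; for their relation to Wardrop's principle see [5]. For crowds, Hughes [6] has suggested in the same spirit that an obstacle may improve the flow.

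Much is known for finite networks. The undirected two-terminal networks which are immune for all costs are the series-parallel ones [7], and the cost laws which are immune on all networks are essentially the powers [8]. Finding the best subnetwork is NP-hard [9]. The paradox is likely in large random graphs at a suitable demand [10], and its occurrence when one chord is added to a uniform one-way grid is analysed in [11]. We know of no earlier theorem which decides in which continuous regions it occurs, or how much can be gained from it.

The purpose of this paper is to answer these questions in the plane, for one commodity without interior sources, and for a travel time made of a free-flow term and a congestion term of degree $m\geq 1$.

In Section 2 we prove that the optimal closure problem has the same value as the problem of minimizing the time of the slowest streamline. The coefficients are only measurable, and one-way constraints may be active. On networks, the corresponding min–max problem [12] gives only a lower bound.

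In Section 3 we obtain two necessary conditions for the absence of the paradox. In Section 4 we classify the regions for the homogeneous cost $1+|u|^m$. Outside an explicit list, finitely many obstacles of arbitrarily small total area make everybody faster as soon as the travel time exceeds twelve times the diameter. This contrasts with the networks of [11] and [13], where the paradox caused by a given link disappears at high demand. The regions of the list are immune at every demand, except for one family, for which we prove immunity only at large demands.

In Section 5 we give two situations in which closures approach the system optimum: periodic corridors, and the rectangle of [1] with prescribed boundary demand.

## 1. - Hypotheses and preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded simply connected Lipschitz domain. Two disjoint closed nondegenerate arcs $\Gamma_0,\Gamma_1\subset\partial\Omega$ are called the *sides*, and the two remaining open arcs are the *gates*. A *region* is a triple $(\Omega,\Gamma_0,\Gamma_1)$.

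As in [1], we write the flow as $u=(\partial_2U,-\partial_1U)$. The level sets of $U$ are the streamlines. Fix $m\ge1$, put $r=m+1$, and let $\mathcal A\subset\mathbb R^2$ be a closed convex cone. For a demand $q\ge0$ set

$$K(q)=\{U\in W^{1,r}(\Omega):\ \nabla U\in\mathcal A\ \text{a.e.},\ U|_{\Gamma_0}=0,\ U|_{\Gamma_1}=q\}.$$

Let $K=\bigcup_qK(q)$, and write $q(U)$ for the demand of $U\in K$. The total cost density is $c(x,\xi)=L(x,\xi)+N(x,\xi)$, and we assume:

*a*) $L$ and $N$ are measurable in $x$; in $\xi\in\mathcal A$ they are continuous, convex and positively homogeneous of degrees $1$ and $r$, and $N$ is strictly convex;

*b*) $0\le L\le M|\xi|$ and $|\xi|^r/M\le N\le M|\xi|^r$;

*c*) $K(1)\neq\emptyset$.

The two main examples are the following.

- **(A)** The one-way linear cost of [1]: $m=1$, $\mathcal A=\{\xi_1\le0\le\xi_2\}$, $N=(Au|u)$ and $L=2(f|u)$, with $f\ge0$ bounded.
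- **(B)** The homogeneous isotropic cost: $\mathcal A=\mathbb R^2$, $L=|\xi|$ and $N=|\xi|^r$. The time per unit length is $1+|u|^m$. Any law $a+b|u|^m$ with $a,b>0$ reduces to this by a change of units.

The total cost and the Beckmann potential are

$$C(U)=\int_\Omega(L+N)(x,\nabla U)\,dx,\qquad B(U)=\int_\Omega\Big(L+\frac Nr\Big)(x,\nabla U)\,dx .$$

For a measurable $Z\subset\Omega$, let $K_Z$ and $K_Z(q)$ be the subsets defined by $\nabla U=0$ a.e. in $Z$. We call $Z$ a *closure* if $K_Z(1)\ne\emptyset$. The *equilibrium* is then the unique minimizer $U$ of $B$ on $K_Z(q)$. For $q>0$ put

$$B_Z(q)=B(U),\qquad T_Z(q)=C(U)/q,\qquad T=T_\emptyset,\qquad T^*=\inf_ZT_Z .$$

**The paradox occurs at the demand $q$ if $T^*(q)<T(q)$.**

The gradient of $W\in K$ vanishes a.e. on the preimage of any null set. Hence there are functions $L_W,R_W\ge0$ such that, for all Borel $\omega\ge0$,

$$\int_\Omega\omega(W)L(x,\nabla W)\,dx=\int\omega L_W\,ds,\qquad \int_\Omega\omega(W)N(x,\nabla W)\,dx=\int\omega R_W\,ds. \tag{1.1}$$

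By the coarea formula, $\tau_W(s)=L_W(s)+R_W(s)$ is the travel time along the streamline $\{W=s\}$.

A *flattening* of $W\in K(q)$ is a function $\tilde W\in K(q)$ with $\nabla\tilde W=0$ a.e. on $\{\tilde W\ne W\}$. It satisfies $\tau_{\tilde W}\le\tau_W$. If it differs from $W$, it has strictly smaller $\int N$ and $B$. We call $W$ *reduced* if it has no flattening other than itself. Every equilibrium is reduced.

LEMMA 1.1: A reduced $W\in K(q)$ is continuous on $\bar\Omega$, and $0\le W\le q$. For $0<s<s'<q$, the subsets $\{W<s\}$, $\{W>s\}$ and $\{s<W<s'\}$ of $\Omega$ are connected.

PROOF: The bounds follow by truncation. For continuity we use Lebesgue's classical argument. Let $D_\rho$ be a small disc centred at a given point and $S_\rho$ its circle. At a boundary point, take a half-disc and a half-circle in a bi-Lipschitz chart.

For a.e. $\rho$, $W$ is absolutely continuous on $S_\rho$. If $D_\rho$ touches a side, then an end of $S_\rho$ lies on that side. So truncating $W$ in $D_\rho$ between its extreme values on $S_\rho$ is a flattening, and $\operatorname{ess\,osc}_{D_\rho}W\le\operatorname{osc}_{S_\rho}W$. Since $r\geq2$,

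$$\int(\operatorname{osc}_{S_\rho}W)^2\,\frac{d\rho}\rho\le \text{const}\int_\Omega|\nabla W|^2dx<\infty .$$

Thus the oscillation on $D_\rho$ tends to zero.

If a component of $\{W<s\}$ in $\bar\Omega$ did not contain $\Gamma_0$, replacing $W$ by $s$ on it would be a nontrivial flattening. So this set is connected, and so is its intersection with the Lipschitz domain $\Omega$. The same holds for $\{W>s\}$.

Finally, the connected open sets $\{W>s\}$ and $\{W<s'\}$ cover the simply connected domain $\Omega$. Their intersection is connected by the Mayer–Vietoris sequence. ∎

We say that $U$ *respects the level $s$ of $W$* if, for some constant $a$, we have $U\le a$ a.e. on $\{W<s\}$ and $U\ge a$ a.e. on $\{W>s\}$. This property passes to weak limits of $U$ in $K$.

LEMMA 1.2: Let $W\in K(q)$ and $U\in K$ be reduced, and let $0<s<q$. If $\nabla U=0$ a.e. on $\{|W-s|<\delta\}$ for some $\delta>0$, then $U$ respects the level $s$ of $W$.

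PROOF: We may decrease $\delta$. By Lemma 1.1, $U$ equals a constant $a\in[0,q(U)]$ on this band. The function equal to $\min(U,a)$ on $\{W\le s\}$ and to $\max(U,a)$ on $\{W\ge s\}$ is a flattening of $U$, hence equals $U$. ∎

The next lemma contains Wardrop's principle. It shows that, when the paradox occurs, all users gain.

LEMMA 1.3: The function $B_Z$ is convex and differentiable for $q>0$, with $B_Z'=T_Z$. In particular $T_Z$ is nondecreasing. The equilibrium satisfies $\tau_U=T_Z(q)$ and $R_U>0$ a.e. in $]0,q[$.

PROOF: Convexity is clear. The smooth function $t\mapsto B(tU)$ touches $B_Z(tq)$ from above at $t=1$, with derivative $C(U)$. This proves the first assertion.

Let $\chi(0)=0$ and $\chi'=1+\varepsilon\eta$, where $\eta$ is bounded and $\int_0^q\eta=0$. For small $|\varepsilon|$ we have $\chi(U)\in K_Z(q)$ and

$$B(\chi(U))=\int_0^q\big(\chi'L_U+(\chi')^rR_U/r\big)ds .$$

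Hence $\int\eta\,\tau_U=0$, so $\tau_U$ is constant and equals its mean $T_Z(q)>0$. By (1.1), $L_U$ vanishes a.e. where $R_U$ does, so $R_U>0$ a.e. ∎

## 2. - The optimal closure

THEOREM 2.1: Under the hypotheses of Section 1, for every $q>0$,

$$T^*(q)=\min_{W\in K(q),\ 0\le W\le q}\ \operatorname*{ess\,sup}_{0<s<q}\ \tau_W(s). \tag{2.1}$$

The value $T^*(q)$ is approached by closures which are finite unions of closed squares contained in $\Omega$, of arbitrarily small total area.

PROOF: Let $S(V)$ be the set of $W\in K(q)$ with $0\le W\le q$ and $\tau_W\le V$ a.e. The last condition means that

$$\int_\Omega\omega(W)\,c(x,\nabla W)\,dx\le V\int_0^q\omega\,ds\qquad\text{for all continuous }\omega\ge0 .$$

The left side is weakly lower semicontinuous, by convexity in the gradient, and $\omega=1$ gives a bound in $W^{1,r}$. So the nested sets $S(V)$ are weakly compact, and the minimum $V_0$ in (2.1) exists. Lemma 1.3 gives $T^*(q)\ge V_0$.

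Choose $W$ minimizing $\int N$ on $S(V_0)$. It is reduced. We shall close thin bands around its streamlines.

Fix $V>V_0$ and put $J(U)=B(U)-Vq(U)$. This functional is continuous, coercive and strictly convex on $K$. If its minimizer on $K_Z$ has demand $q'>q$, then Lemma 1.3 gives

$$T_Z(q)\le T_Z(q')=V. \tag{2.2}$$

It therefore suffices to find such a $Z$. We use a standard fact: along a monotone family of closed convex sets, the minimizers of $J$ converge weakly to the minimizer on the intersection, or on the closure of the union.

Take a sequence $s_j$, dense in $]0,q[$, such that each set $\{W=s_j\}$ has zero area. Put

$$Z(n,\delta)=\bigcup_{j\le n}\{|W-s_j|<\delta\},\qquad K_n=\overline{\bigcup_{\delta>0}K_{Z(n,\delta)}},\qquad K_\infty=\bigcap_nK_n .$$

Let $U_{n,\delta}$, $U_n$, $U$ be the minimizers of $J$ on the convex cones $K_{Z(n,\delta)}$, $K_n$, $K_\infty$. Then $U_{n,\delta}\rightharpoonup U_n$ as $\delta\to0$, and $U_n\rightharpoonup U$. Each $U_{n,\delta}$ is reduced. By Lemma 1.2, $U$ respects all the levels $s_j$ of $W$.

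The function $\theta(s)=\operatorname{ess\,sup}_{\{W<s\}}U$ is nondecreasing, with values in $[0,q(U)]$. For a.e. $x$,

$$\theta(s_i)\le U(x)\le\theta(s_j)\qquad\text{whenever } s_i<W(x)<s_j .$$

Preimages of null sets are null in $\{\nabla W\ne0\}$. Hence $U=\theta(W)$ a.e. on that set. Taking approximate differentials,

$$\nabla U=\theta'(W)\nabla W\qquad\text{a.e. on }\{\nabla W\neq0\}. \tag{2.3}$$

Now let $\chi$ be Lipschitz and nondecreasing, with $\chi(0)=0$. Replacing $\chi'$ by zero near $s_1,\dots,s_n$ shows that $\chi(W)\in K_n$ for every $n$. Thus $U+\varepsilon\chi(W)\in K_\infty$ for $\varepsilon>0$. By (2.3) and (1.1),

$$0\le\frac d{d\varepsilon}\Big|_{0^+}J(U+\varepsilon\chi(W))=\int_0^q\big(L_W+(\theta')^mR_W-V\big)\chi'\,ds .$$

It follows that $L_W+(\theta')^mR_W\ge V>L_W+R_W$ a.e. So $\theta'>1$ a.e., and $q(U)\ge\int_0^q\theta'>q$.

The demand is weakly continuous. Hence $q(U_{n,\delta})>q$ for some $n$ and all small $\delta$, while the area of $Z(n,\delta)$ tends to zero with $\delta$. Exhaust this open set by increasing finite unions $Z_i$ of closed squares. Then $K_{Z_i}$ decreases to $K_{Z(n,\delta)}$, so (2.2) applies to $Z_i$ for large $i$. ∎

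We shall use the theorem in the following form, in which the traffic is redistributed among given streamlines.

COROLLARY 2.2: Let $W\in K(q')$ with $0\le W\le q'$. Let $t\ge0$ be bounded and measurable on $]0,q'[$. If $\int t\,ds\ge q$ and $L_W+t^mR_W\le V$ a.e. on $\{t>0\}$, then $T^*(q)\le V$.

PROOF: Decreasing $t$, assume $\int t=q$. Put $\chi(s)=\int_0^st$ and $\tilde W=\chi(W)\in K(q)$. For continuous $\omega\ge0$,

$$\int_\Omega\omega(\tilde W)c(x,\nabla\tilde W)\,dx=\int\omega(\chi)\,t\,(L_W+t^mR_W)\,ds\le V\int_0^q\omega\,ds .$$

So $\tau_{\tilde W}\le V$, and (2.1) applies. ∎

## 3. - Necessary conditions for the absence of the paradox

The first condition needs no regularity. It says that the paradox must occur if the streamlines move with the demand. The comparison of potentials over a range of demands appears, for finite networks, in [14].

THEOREM 3.1: Let $0<q_0<q_1$, and let $U$ and $W$ be the equilibria without closure at the demands $q_0$ and $q_1$. If the paradox occurs at no demand in $]q_0,q_1[$, then $W(x)<W(y)$ implies $U(x)\le U(y)$.

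PROOF: Take $s$ strictly between $W(x)$ and $W(y)$, and put $Z=\{|W-s|<\delta\}$. Let $\chi(0)=0$, with $\chi'=0$ on $]s-\delta,s+\delta[$ and $\chi'=1$ elsewhere. The competitor $q_1\chi(W)/(q_1-2\delta)$ shows that $B_Z(q_1)\to B_\emptyset(q_1)$ as $\delta\to0$. Since $T_Z\ge T$ on $]q_0,q_1[$, Lemma 1.3 gives

$$0\le B_Z(q_0)-B_\emptyset(q_0)\le B_Z(q_1)-B_\emptyset(q_1)\to0 .$$

So the equilibria in $K_Z(q_0)$ converge weakly to $U$. By Lemma 1.2, $U$ respects the level $s$ of $W$. The conclusion follows by continuity. ∎

The second condition concerns a single demand. Call an open set $O\subset\Omega$ *regular* for $U$ if $U\in C^\infty(O)$ and, for $x\in O$, the vector $\nabla U(x)$ is nonzero and interior to $\mathcal A$, with $L$ and $N$ smooth near $(x,\nabla U(x))$.

THEOREM 3.2: Suppose that the paradox does not occur at $q$. Let $U$ be the equilibrium and $O$ a regular set. Then $R_U$ agrees a.e. on $U(O)$ with a smooth positive function $R$, and

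$$\operatorname{div}\frac{N_\xi(x,\nabla U)}{R(U)}=0\qquad\text{in }O. \tag{3.1}$$

PROOF: Take a small box in $O$ on which $U$ is one of two smooth coordinates. Let $\eta$ be a test function in the box, and put $W=U+\varepsilon\eta$. For small $|\varepsilon|$ we have $W\in K(q)$, $0\le W\le q$, and

$$L_W=L_U+a(\varepsilon,s),\qquad R_W=R_U+b(\varepsilon,s).$$

Here $a$ and $b$ are smooth and vanish for $\varepsilon=0$. They are supported, in $s$, in a compact interval $I$ on which $R_U$ is bounded below by the positive contribution of the box.

Put $t=\big((R_U-a)/(R_U+b)\big)^{1/m}$ on $I$ and $t=1$ elsewhere. Then $L_W+t^mR_W=T(q)$ a.e., and

$$\int_0^qt\,ds=q-\frac\varepsilon m\int_I\frac{\partial_\varepsilon(a+b)(0,s)}{R_U(s)}\,ds+O(\varepsilon^2).$$

Suppose that the last integral is not zero. Then $\int t>q$ for some small $\varepsilon$, with $t\ge1/2$ and $R_W>0$ a.e. Replace $t$ by $(1-\gamma)t$ on $\{R_W\ge\gamma\}$ and by $0$ elsewhere. For small $\gamma>0$, Corollary 2.2 gives $T^*(q)<T(q)$. This is excluded, so the integral vanishes.

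The Euler equation of $B$ is $\operatorname{div}(L_\xi+N_\xi/r)=0$, whence $\operatorname{div}c_\xi=\frac mr\operatorname{div}N_\xi$. By homogeneity, $c_\xi\cdot\xi-c=mN$ and $N_\xi\cdot\xi=rN$. So, for smooth $\omega$,

$$\begin{aligned}\int\omega\,\partial_\varepsilon(a+b)(0,s)\,ds&=\frac d{d\varepsilon}\Big|_0\int_\Omega\omega(W)c(x,\nabla W)\,dx\\&=-\int_\Omega\eta\Big(m\,\omega'(U)N+\frac mr\,\omega(U)\operatorname{div}N_\xi\Big)dx\\&=\frac mr\int_\Omega\omega(U)\,N_\xi\cdot\nabla\eta\,dx .\end{aligned}$$

By approximation, the first and last members are equal for every $\omega$ bounded and measurable on $I$. Taking $\omega=1/R_U$ gives (3.1) in the sense of distributions. In the box this is the linear equation

$$rN\,\omega'(U)+\omega(U)\operatorname{div}N_\xi=0. \tag{3.2}$$

Hence $\omega$ is smooth. It is positive because $R_U\le T(q)$. ∎

For the cost (A) with smooth $A$ and $f$, the Euler equation reads $\operatorname{div}N_\xi=4\operatorname{curl}f$, where $\operatorname{curl}f=\partial_1f_2-\partial_2f_1$. Thus (3.2) gives a local test: *the paradox occurs whenever $\operatorname{curl}f/(Au|u)$ is not constant along an arc of streamline contained in a regular set.*

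## 4. - Classification of homogeneous regions

In this section the cost is (B), and $k=1/m$. We identify $\mathbb R^2$ with $\mathbb C$ and write $w=\varphi+i\psi$.

A region is *special* if, up to a similarity, it is the injective image of a rectangle $]\varphi_0,\varphi_1[\times]\psi_0,\psi_1[$ under one of the maps $F$ below, the sides being the images of the edges $\psi=\psi_0$ and $\psi=\psi_1$.

| Type | $F(w)$ | $\lvert F'\rvert$ | Admitted for |
|---|---|---|---|
| I (rectangle) | $w$ | $1$ | $m\ge1$ |
| II (annular sector, radial flow) | $e^w$ | $e^\varphi$ | $m\ge1$ |
| III (annular sector, circular flow) | $e^{iw}$ | $e^{-\psi}$ | $m\ge1$ |
| IV | $w^3$ | $3\varphi^2+3\psi^2$ | $m=1$ |
| V | $w-\sin w$ | $\cosh\psi-\cos\varphi$ | $m=1$ |
| VI | $w-\sinh w$ | $\cosh\varphi-\cos\psi$ | $m=1$ |

A *special arc* is an arc similar to a piece of a curve $\psi\mapsto F(\varphi_0+i\psi)$, with $F$ admitted. For $m>1$ it is a segment or a circular arc.

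THEOREM 4.1: For the cost (B), with $m\geq1$, the following hold.

1. If the region is not special, the paradox occurs at every $q$ with $T(q)>12\operatorname{diam}\Omega$, hence at all large demands.
2. If one of the gates contains no special arc, the paradox occurs at every $q>0$.
3. In a special region of type I–V the paradox never occurs. In a special region of type VI it does not occur for $q$ large.

Note that $T(q)\to\infty$ as $q\to\infty$, because $C\ge\text{const}\cdot q^r$ on $K(q)$. Rigidity of a similar kind is classical for streamline patterns shared by different fluid motions [15].

We first recall some known facts. The equilibrium $U$ is a weak solution of $\Delta_1U+\Delta_rU=0$. Such solutions belong to $C^1(\Omega)$ by [16, Theorem 1.1]. Put $v=|\nabla U|$ and $G=\{v>0\}$. The equation is elliptic and analytic on $G$, so $U$ is analytic there and $G$ is regular.

Convex duality provides a potential $p\in W^{1,r'}(\Omega)$, where $r'=r/m$. It is constant on each gate, minimizes $\int(|\nabla p|-1)_+^{r'}$ with these boundary values, and satisfies

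$$\nabla p=(1+v^m)\,u/v\qquad\text{in }G. \tag{4.1}$$

Scalar minimizers of integrals with standard growth are continuous in the interior, and up to open Lipschitz boundary portions on which they are constant [17, Chapter 7]. So $p$ is continuous up to the gates.

In the next two lemmas we assume that the paradox does not occur at $q$. By (3.2) the function $R$ is analytic. By (3.1) we can define, near each point of $G$, orthogonal coordinates

$$\nabla\varphi=\frac{v^{m-1}u}{R(U)},\qquad\nabla\psi=\frac{\nabla U}{R(U)^k}.$$

Put $H=R(U)/v^m$. Then (4.1) becomes $\nabla p=(H+R(U))\nabla\varphi$. So $p$ and $H+R(U)$ depend on $\varphi$ only, and the Euclidean metric has the form

$$|dx|^2=H^2d\varphi^2+H^{2k}d\psi^2,\qquad H=\alpha(\varphi)+\beta(\psi). \tag{4.2}$$

LEMMA 4.2: If $m>1$, then on each component of $G$ the flow is parallel, radial or circular, and $H$ is bounded.

If $m=1$, the local inverse of $w=\varphi+i\psi$ is an entire function $F$ with

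$$F'=E^2,\qquad E''=\kappa E,\qquad\kappa\in\mathbb R. \tag{4.3}$$

Up to a similarity, and to a translation and a real dilation of $w$, it is one of the six maps of the table.

PROOF: Let $m>1$, so that $0<k<1$. The metric (4.2) is flat, that is, $\partial_\varphi\big((H^k)_\varphi/H\big)+\partial_\psi\big(H_\psi/H^k\big)=0$. Explicitly,

$$kH^{2k-2}\big[\alpha''H-(2-k)\alpha'^2\big]+\beta''H-k\beta'^2=0 .$$

Suppose that $\alpha'\beta'\ne0$ somewhere. Take $\alpha$ and $\beta$ as independent variables and differentiate twice in $\alpha$. The last two terms disappear, and we obtain

$$\sum_{j=0}^3a_j(\alpha)H^{2k-4+j}=0,\qquad a_0=-k(2-k)(2k-2)(2k-3)\,\alpha'^2\ne0 .$$

This is impossible, because $H$ runs through an interval when $\beta$ varies. So $\alpha$ or $\beta$ is constant.

If $\alpha$ is constant, the metric is $H^2d\varphi^2+d\rho^2$ with $d\rho=H^kd\psi$, and flatness makes $H$ affine in $\rho$. Then either the flow is parallel and $H$ is constant, or the flow is circular and $H$ is proportional to the distance from the centre. If $\beta$ is constant, the same argument applied to $H^k$ gives a parallel or radial flow. These relations extend to the whole component by analyticity.

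Let $m=1$. Then $w$ is holomorphic, and its local inverse satisfies $|F'|=H$. Writing $F'=E^2$, we have

$$0=H_{\varphi\psi}=-2\operatorname{Im}(E''\bar E).$$

So the holomorphic function $E''/E$ is real, hence constant. Solving (4.3) gives types I and IV for $\kappa=0$, types II and VI for $\kappa>0$, and types III and V for $\kappa<0$. ∎

LEMMA 4.3: For $s\in U(G)$, the set $\gamma_s=\{U=s\}\cap G$ is a single arc. It joins the two gates and has length at most $12\operatorname{diam}\Omega$.

PROOF: Note that $0<s<q$. Let $\gamma$ be a component of $\gamma_s$. It has $\{U<s\}$ on one side and $\{U>s\}$ on the other. Both sets are connected and reach $\partial\Omega$, so $\gamma$ is not a closed curve.

We claim that the tangent of $\gamma$ turns monotonically, by at most $4\pi$. This is clear for $m>1$. For $m=1$, analytic continuation shows that $\gamma$ is parametrized injectively by $\varphi\mapsto F(\varphi+i\psi)$, with $\psi$ fixed. Its velocity is $e^2$, where $e(\varphi)\ne0$ and $e''=\kappa e$.

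The Wronskian $\operatorname{Im}(\bar ee')$ is constant, so $\arg e$ is monotone, and we may assume that it is not constant. If $\kappa\ge0$, each nonzero real linear functional of $e$ vanishes at most once, so $\arg e$ varies by at most $\pi$.

If $\kappa<0$, then up to an isometry and an affine change of parameter, $e=a\cos t+ib\sin t$ with $a\ge b>0$. The integral

$$\int_{\pi/2-h}^{\pi/2+h}e^2\,dt=(a^2-b^2)h-\tfrac12(a^2+b^2)\sin2h$$

is negative for small $h>0$ and nonnegative for $h=\pi/2$. Hence the curve is not injective on any interval $[j\pi,(j+1)\pi]$. The parameter interval thus has length at most $2\pi$, and $\arg e$ varies by at most $2\pi$. This proves the claim.

Divide $\gamma$ into eight pieces, each turning by at most $\pi/2$. Each piece is at most $\sqrt2$ times as long as its chord, which gives the bound on the length.

Next, $H$ is bounded on $\gamma$. For $m>1$ this is in Lemma 4.2. For $m=1$ we have $H=|e|^2$, and the assertion is clear if the parameter interval is bounded. Otherwise, finiteness of the length $\int|e|^2$ forces $e$ to be a decaying exponential.

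So $v^m=R(s)/H$ is bounded away from zero on $\gamma$. Since $v$ is continuous, neither end of $\gamma$ lies in $\Omega$. The ends lie on the gates, because $0<s<q$. They lie on different gates, because $p$ is strictly monotone along $\gamma$.

Finally, $\gamma$ divides $\Omega$ into two parts. By connectedness, one contains $\{U<s\}$ and the other contains $\{U>s\}$. A second component of $\gamma_s$ would lie in one part and be adjacent to both sets, which is impossible. ∎

PROOF OF THEOREM 4.1, PARTS 1 AND 2: Suppose that the paradox does not occur at $q$. Consider the arcs $\gamma_s$ through a small coordinate box, parametrized by $\varphi$. Their parameter intervals are bounded, since

$$R(s)=\int_{\gamma_s}v^m\,dl=R(s)\int_{\gamma_s}d\varphi$$

for a.e. $s$, and since, as we now show, they all coincide.

Along each arc, $p$ is an increasing analytic function of $\varphi$, whose range is the interval between the two gate values. These functions agree inside the box, hence wherever two of them are defined. So they have the same domain.

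The ends of the arcs therefore run along two curves $\varphi=\text{const}$. They are distinct for distinct $s$, because $U\in C(\bar\Omega)$. By Lemma 4.2, each gate contains a special arc. This proves part 2.

Suppose in addition that $T(q)>12\operatorname{diam}\Omega$. For a.e. $s$, $L_U(s)$ is the length of $\gamma_s$. Lemmas 1.3 and 4.3 give

$$R\ge T(q)-12\operatorname{diam}\Omega>0\qquad\text{on }U(G).$$

We deduce that $G=\Omega$. If $m>1$, then $v^m=R(U)/H$ is bounded away from zero on each component of $G$. Such a component is closed in $\Omega$, hence equals $\Omega$.

If $m=1$, the function $w'=(\partial_2U+i\partial_1U)/R(U)$, extended by zero outside $G$, is continuous in $\Omega$ and holomorphic where it does not vanish. By Radó's theorem it is holomorphic in $\Omega$. The local identity $F(w(z))=z$ then extends to $\Omega$, so $w'$ has no zeros.

Thus $\varphi$ and $\psi$ are defined on all of $\Omega$, and $\psi$ is a bounded increasing function of $U$. The $\varphi$-interval of $\gamma_s$ is locally constant in $s$, hence constant. So $(\varphi,\psi)$ maps $\Omega$ bijectively onto a bounded rectangle.

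By Lemma 4.2, the inverse map is one of the admitted maps, after a separate change of each variable if $m>1$. It sends the two open edges $\varphi=\text{const}$ into the gates. It sends the other two into the sides, because there $p$ tends to values strictly between the gate values. Hence the region is special. ∎

PROOF OF THEOREM 4.1, PART 3: A special region has coordinates of the form (4.2) on a rectangle. For $m=1$, $H$ is a constant multiple of $|F'|$. For $m>1$, type I is obvious. If $\rho$ is the radius, for type II we take as $\psi$ the angle, with $H=\rho^m$ and $d\varphi=\rho^{-m}d\rho$. For type III we take as $\varphi$ the angle, with $H=\rho$ and $d\psi=\rho^{-k}d\rho$.

In types I–V, $\beta$ is convex. We may assume that $\Gamma_0$ corresponds to $\psi=\psi_0$. For any $W$,

$$|\nabla W|\,dx\ge H|W_\psi|\,d\varphi\,d\psi,\qquad|\nabla W|^rdx\ge|W_\psi|^rd\varphi\,d\psi, \tag{4.4}$$

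with equality if $W$ depends only on $\psi$.

We first identify the equilibrium. Put $\lambda=(\mu-\beta)_+$ and $U(\psi)=\int_{\psi_0}^\psi\lambda^k$, with $\mu$ chosen so that $U(\psi_1)=q$. Then $0<\alpha+\mu\le H+\lambda$, with equality on the right where $\lambda>0$. Young's inequality gives

$$H|t|+|t|^r/r\ge(\alpha+\mu)t-\lambda^{r'}/r',$$

with equality for $t=\lambda^k$. For $t=W_\psi$, the integral of the right side does not depend on $W\in K(q)$. By (4.4), $U$ is the equilibrium.

The set $I=\{\lambda>0\}$ is an interval if $\beta$ is convex. In type VI we take $q$ so large that $\min\lambda>0$. Let $y:[0,q]\to\bar I$ be the inverse of $U$, and define

$$\omega(s)=\frac1{\lambda(y(s))},\qquad\Lambda(s)=\int_0^s\omega=\int_{\inf I}^{y(s)}\lambda^{k-1}d\psi .$$

This is finite, since $\lambda$ is concave on $I$ or bounded away from zero. For $0<s<q$ and $t\in\mathbb R$, Young's inequality also gives

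$$\omega(s)\big(|t|^r+H|t|\big)\ge rt-m\lambda(y(s))^k+H\omega(s)\,t. \tag{4.5}$$

Let $W$ be the equilibrium for a closure $Z$. By Lemma 1.3 and (4.4),

$$T_Z(q)\Lambda(q)\ge\iint_{\{0<W<q\}}\omega(W)\big(|W_\psi|^r+H|W_\psi|\big)\,d\psi\,d\varphi .$$

In particular $\Lambda(W)$ is absolutely continuous in $\psi$ for a.e. $\varphi$. Apply (4.5), note that $W_\psi=0$ a.e. where $W\in\{0,q\}$, and integrate the last term by parts. This gives

$$T_Z(q)\Lambda(q)\ge\int\Big[rq+H(\varphi,\psi_1)\Lambda(q)-\int_{\psi_0}^{\psi_1}g(\psi,W)\,d\psi\Big]d\varphi, \tag{4.6}$$

where $g(\psi,s)=m\lambda(y(s))^k+\beta'(\psi)\Lambda(s)$. For $Z=\emptyset$ and $W=U$, every step is an equality. Moreover

$$\partial_sg=\omega(s)\big[\beta'(\psi)-\beta'(y(s))\big].$$

If $\beta$ is convex, $g(\psi,\cdot)$ is therefore greatest at $s=U(\psi)$. So (4.6) gives $T_Z(q)\ge T(q)$.

In type VI we have $m=1$. Put $Y=y(W)$. The two members of (4.5), at $s=W$ and $t=W_\psi$, differ by at least $\lambda(Y)(Y_\psi-1)^2$. The same amount was discarded on the set where $W\in\{0,q\}$. On the other hand,

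$$g(\psi,W)-g(\psi,U(\psi))=\int_\psi^Y\big(\beta'(\psi)-\beta'(z)\big)dz\le\tfrac12\max|\beta''|\,(Y-\psi)^2 .$$

The function $Y-\psi$ vanishes at $\psi_0$ and $\psi_1$, and $\min\lambda\to\infty$ as $q\to\infty$. By Poincaré's inequality the gain exceeds the loss for large $q$, independently of $Z$. Hence $T_Z(q)\ge T(q)$. ∎

## 5. - Two examples of optimal design

Theorem 4.1 does not estimate the size of the gain. No closure can do better than the system-optimal mean time

$$T^o(q)=q^{-1}\min_{K(q)}C .$$

We now give two cases in which the system optimum is approached.

**Periodic corridors.** Let $L$ and $N$ be $\mathbb Z^2$-periodic in $x$ and satisfy *a*) and *b*). Let $e,n$ be orthonormal vectors of irrational slope, with $n\in\mathcal A$. Consider

$$\Omega=\{0<x\cdot e<\ell,\ 0<x\cdot n<d\},$$

with sides on $x\cdot n=0$ and $x\cdot n=d$, and with demand $q=\sigma d$, where $\sigma>0$.

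Let $Y$ be the unit cell. Let $\bar c(\sigma)$ and $\bar b(\sigma)$ be the minima of $\int_Y(L+N)$ and $\int_Y(L+N/r)$ over the functions $\sigma n\cdot x+\chi(x)$ with $\chi$ periodic and gradient in $\mathcal A$. As in Lemma 1.3, $\bar b$ is convex and differentiable, and $\sigma\bar b'(\sigma)$ is the total cost of the periodic equilibrium. So $\sigma\bar b'(\sigma)>\bar c(\sigma)$ unless the periodic equilibrium and the periodic optimum have the same flow.

THEOREM 5.1: As first $\ell\to\infty$ and then $d\to\infty$,

$$\frac{T(q)}\ell\to\bar b'(\sigma),\qquad\frac{T^*(q)}\ell\to\frac{\bar c(\sigma)}\sigma,\qquad\frac{T^o(q)}\ell\to\frac{\bar c(\sigma)}\sigma ,$$

in the sense that $\lim_d\limsup_\ell$ of each absolute error is zero. Thus the Braess ratio $T/T^*$ and the price of anarchy $T/T^o$ have the same limit.

PROOF: Let $W_0=\sigma n\cdot x+\chi$ be either cell minimizer. The argument of Lemma 1.1, in small discs repeated periodically, shows that $\chi$ is continuous. Let $|\chi|\le M_0$, and for large $d$ put

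$$q'=q-2M_0,\qquad W=\min\big((W_0-M_0)_+,\,q'\big)\in K(q').$$

At most $P=(\ell+3)(d+3)$ cells meet $\Omega$. The competitors $qW/q'$ show that $\min C/(\ell d)$ and $\min B/(\ell d)$ are asymptotically at most $\bar c$ and $\bar b$.

Conversely, let $U$ minimize $C$ on $K(q)$, so that $0\le U\le q$. The periodic field

$$\Xi(x)=P^{-1}\sum_{z\in\mathbb Z^2}(1_\Omega\nabla U)(x+z)$$

takes values in $\mathcal A$, and Jensen's inequality gives $\int_Yc(x,\Xi)\le C(U)/P$. The function $U-\sigma n\cdot x$ vanishes on the sides and is bounded by $q$. So, for every smooth periodic divergence-free field $X$,

$$\int_Y\Xi\cdot X=P^{-1}\Big(\sigma\int_\Omega n\cdot X+O(qd)\Big)\to\frac d{d+3}\,\sigma n\cdot\int_YX\qquad(\ell\to\infty).$$

Every weak limit of $\Xi$ is therefore $d/(d+3)$ times a gradient admissible in the cell problem. Hence

$$\liminf_{\ell\to\infty} C(U)/P\ge\big(d/(d+3)\big)^r\,\bar c .$$

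The same argument applies to $B$. This proves the assertion on $T^o$, and shows that $B_\emptyset(\sigma d)/(\ell d)\to\bar b(\sigma)$ for every $\sigma$. By convexity the derivatives in $\sigma$ converge too, which is the assertion on $T$.

Since $T^*\ge T^o$, it remains to bound $T^*$ from above. Take $W_0$ optimal for $\bar c$, and fix $t_0>1$. Let $\rho$ be the density of the image under $W_0$ of the measure $(L+t_0^mN)(x,\nabla W_0)\,dx$ on $Y$. It has compact support, and $\int\rho\le t_0^m\bar c$. Since $W_0(x+z)=W_0(x)+\sigma n\cdot z$,

$$L_W(s)+t_0^mR_W(s)\le\sum_{z\in\mathbb Z^2,\ -2<z\cdot e<\ell+2}\rho(s+M_0-\sigma n\cdot z)\qquad\text{a.e. in }]0,q'[. \tag{5.1}$$

By Weyl's equidistribution theorem, the measures $\ell^{-1}\sum_z\delta_{\sigma n\cdot z}$, summed over the same $z$, converge vaguely to $ds/\sigma$. Approximating $\rho$ in $L^1$ by continuous functions, we find that the right side of (5.1), divided by $\ell$, tends to $\sigma^{-1}\int\rho$ in $L^1(0,q')$.

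So the left side of (5.1) is at most $V=t_0^r\ell\bar c/\sigma$ outside a set of levels whose measure tends to zero. Put $t=0$ on this set and $t=t_0$ elsewhere. For large $d$ we have $t_0q'>q$. Corollary 2.2 then gives $T^*(q)\le V$ for large $\ell$. Finally let $t_0\to1$. ∎

For instance, take isotropic layers of equal thickness, with unit times $|u|$ and $1+\varepsilon|u|$, and let $\sigma=1/2$. When $e$ is parallel to the layers, the cell problem is Pigou's example, and $\sigma\bar b'/\bar c\to4/3$ as $\varepsilon\to0$. By convexity this ratio is continuous in the direction. So Braess ratios arbitrarily close to $4/3$ occur. This is the bound of [18] for networks with affine costs.

**Prescribed boundary demand.** We return to the setting of [1, Section 3]: a coordinate rectangle, the cost (A), no interior sources, and a normal flux prescribed on the whole boundary. The feasible set is

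$$K_g=\{U\in H^1(\Omega):\ \partial_1U\le0\le\partial_2U,\ U|_{\partial\Omega}=g\},$$

where $g$ is continuous. We assume that $K_g\ne\emptyset$. By monotonicity, the oscillation of $U\in K_g$ on the intersection of $\Omega$ with a disc is at most its oscillation on the boundary of that set. As in Lemma 1.1, bounded subsets of $K_g$ are therefore equicontinuous on $\bar\Omega$.

Let $W$ minimize $C$ on $K_g$. Choose finitely many levels $s_j$ which divide $[\min g,\max g]$ into intervals of length at most $\delta$, and whose level sets have zero area. Any two points of $\{W=s_j\}$ are comparable coordinatewise, since otherwise they would span a rectangle on which $W=s_j$. So this set lies on a nondecreasing curve.

We place a thin barrier on each of these sets. The new equilibrium $U_\delta$ minimizes $B$ among the elements of $K_g$ equal to $s_j$ on $\{W=s_j\}$ for all $j$.

THEOREM 5.2: In this setting $C(U_\delta)\to C(W)$ as $\delta\to0$. If $\operatorname{curl}f\in L^1(\Omega)$, then

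$$0\le C(U_\delta)-C(W)\le2\delta\,\|\operatorname{curl}f\|_{L^1(\Omega)} .$$

Suppose moreover that $W\in C^1(\Omega)$ and $\partial_1W<0<\partial_2W$, as in [1, (1.7)]. Then barriers can lower the total cost at equilibrium if and only if $\operatorname{curl}f\not\equiv0$.

PROOF: On each horizontal segment crossing $\Omega$, the functions $U_\delta$ and $W$ are monotone and have the same end values. They also agree wherever $W$ equals some $s_j$. Hence $|U_\delta-W|\le\delta$.

Since $W$ is a competitor, $B(U_\delta)\le B(W)$, and so $U_\delta\rightharpoonup W$ in $H^1$. Here $C=2B-\int L$, and $L$ is linear in the gradient. Therefore

$$0\le C(U_\delta)-C(W)\le\int_\Omega\big(L(x,\nabla W)-L(x,\nabla U_\delta)\big)dx\to0 .$$

If $\operatorname{curl}f\in L^1$, the last integral equals $2\int_\Omega(W-U_\delta)\operatorname{curl}f\,dx$, which gives the estimate.

By strict convexity, barriers thus lower the total cost exactly when the equilibrium without barriers differs from $W$. If $\operatorname{curl}f\equiv0$, then $\int L$ is constant on $K_g$, and the two coincide. Conversely, if they coincide, the strict inequalities allow all small smooth variations with compact support. Then the Euler equations of both $B$ and $C$ hold, and together they give $\operatorname{curl}f\equiv0$. ∎

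The function $\operatorname{curl}f$ is the right-hand side of the Dirichlet problem [1, (1.6)]. Under the last hypotheses of Theorem 5.2, the paradox, measured by the total cost, occurs exactly when that equation is inhomogeneous.
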